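# On Symmetry, Depth and Initialization for Arbitrary Permutation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nachum and Yehudayoff showed that a suitably initialized network with one hidden layer learns all symmetric Boolean functions by SGD. We treat an arbitrary group $G$ of permutations of the input coordinates. Let $s$ be its number of orbits on the Boolean cube. A fully connected network with two hidden layers and $\mathrm{poly}(s)$ neurons can be initialized so that standard SGD learns every $G$-invariant function with optimal sample complexity. No depth allows fewer than $s^{\Omega(1)}$ neurons. For every group we also determine, up to a polynomial, the cost of using one hidden layer. It depends only on the 3-cycles in $G$, and it can be exponential when $s$ is polynomial. The construction gives depth-three threshold circuits of size $\mathrm{poly}(s)$ for all invariant functions, improving the polylogarithmic depth of Babai, Beals and Takácsi-Nagy.

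## 1. Introduction

Prior knowledge about a learning problem often takes the form of a symmetry. Nachum and Yehudayoff [NY] showed that such knowledge can be placed in the initial weights of an ordinary network. From their initialization, SGD efficiently learns every function of the Hamming weight $|x|$. The construction is tied to the full symmetric group, whose orbits are the level sets of one linear form. We ask which other symmetries can be used in this way, and how large and deep the network must be.

Let $X=\{0,1\}^n$, let $G\le S_n$, and consider the class

$$\mathbb S_G=\{f:X\to\{\pm1\}\ :\ f(gx)=f(x)\text{ for all }g\in G,\ x\in X\}.$$

Let $s=s(G)\ge n+1$ be the number of orbits of $G$ on $X$. This is the VC dimension of $\mathbb S_G$, so every learner needs $\Omega((s+\ln(1/\delta))/\epsilon)$ examples [EHKV]. We show that $s$ is the only obstacle to expressiveness, training and generalization.

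All networks have ReLU hidden neurons and a linear output. The *cost* of a network is its number of neurons, including inputs, plus the sum of the absolute values of its weights and biases.

**Theorem 1.** *There is a constant $c$ with the following property. For every $G\le S_n$ there are a fully connected network with two hidden layers, an initialization of cost at most $s^c$, and a fixed step size $\eta\ge s^{-c}$ such that, for every $f\in\mathbb S_G$:*

1. *On any sequence of examples labeled by $f$, SGD with the hinge loss, applied to all parameters, makes at most $s$ updates.*
2. *For every distribution $\mathcal D$ on $X$, after one or more passes over $m\ge(s+\ln(1/\delta))/\epsilon$ independent examples, the true error is at most $\epsilon$ with probability at least $1-\delta$.*

The initialization depends only on $G$. No weights are shared or frozen.

The next theorem shows that the size is optimal up to a polynomial, and says exactly when the second hidden layer is needed. Join two coordinates if some 3-cycle in $G$ moves both. Call the connected components *twin classes*, and set

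$$\tau(G)=\prod_{T\text{ a twin class}}(|T|+1).$$

A network $N$ *represents* $f$ if $f(x)N(x)\ge1$ for all $x$. Let $\mathrm{cost}_\ell(G)$ be the least cost at which every function in $\mathbb S_G$ can be represented with $\ell$ hidden layers. The index $\ell=\infty$ allows any depth.

**Theorem 2.** *For every $G\le S_n$, with absolute implied constants,*

$$\mathrm{cost}_1(G)=\tau(G)^{\Theta(1)},\qquad \mathrm{cost}_2(G)=s(G)^{\Theta(1)},\qquad \mathrm{cost}_\infty(G)=s(G)^{\Theta(1)}.$$

*Every $f\in\mathbb S_G$ also has a depth-three threshold circuit whose size and integer weights are at most $s(G)^{O(1)}$.*

So one hidden layer benefits only from sets of fully interchangeable coordinates, while two hidden layers benefit from every permutation symmetry. Here are three examples, with $k\ge3$.

| $G$ | $s(G)$ | $\tau(G)$ |
|---|---|---|
| $S_n$ | $n+1$ | $n+1$ |
| $S_k\wr S_k$, $n=k^2$ | $\binom{2k}{k}$ | $(k+1)^k$ |
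| $S_2\wr S_k$, $n=2k$ | $\binom{k+2}{2}$ | $2^n$ |

The proof of Theorem 1 has three steps. The main one is group theoretic: after collapsing twin classes, every group has a subgroup of index $\mathrm{poly}(s)$ with a simple explicit form. We then use this subgroup to build a substitute for the Hamming weight, an integer of size $\mathrm{poly}(s)$ that one hidden layer computes and that determines the orbit. Finally, the second hidden layer uses this integer to route each gradient to a neuron reserved for the example's orbit.

### 1.1. Background

Clote and Kranakis [CK] related the symmetries of a Boolean function to its parallel complexity. The closest result to Theorem 2 is due to Babai, Beals and Takácsi-Nagy [BBT]. They gave circuits of size $\mathrm{poly}(s)$ and depth $\mathrm{polylog}(s)$ for all groups, and constant-depth threshold circuits for transitive groups with polynomial $s$. To our knowledge, neither constant depth for all groups nor the characterization for one hidden layer was known.

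Invariant architectures are universal, through tensors of high order [MFSL] or hidden layers indexed by the whole group [R]. These constructions can be exponentially large even when $s$ is polynomial. Bhattacharyya [B] bounds the overhead of imposing symmetry on a given network for sets or graphs. The effect of initialization on learning parity was studied further in [AB, ACHK, SS].

We use several known ideas. That few orbits force large alternating sections underlies [BBT] and [BP]. Lemma 1 is a form of Scott's lemma, and producing 3-cycles as commutators goes back to Jordan and Bochert; see [DM]. Our lower bound uses the correlation method, which Hajnal et al. [HMPST] applied to the inner product function. The stability argument follows the plan of [NY]. Designated weights serve as memory for SGD in [AS].

## 2. Representations

### 2.1. Groups

In this section and the appendix, orbits are orbits on points unless stated otherwise. For a set $b$ of points, $G^b$ is the group induced on $b$ by its setwise stabilizer, and $G_{(b)}$ is its pointwise stabilizer. The group $\mathrm{Alt}(b)$ fixes all points outside $b$. An action on $k$ objects is *giant* if its image contains $A_k$. Throughout, $k_0$ is a sufficiently large absolute constant.

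We use two published facts.

- A primitive group of degree $k$ that is not giant has order less than $50k^{\sqrt k}$ [M].
- Every subgroup of $S_d$ is generated by at most $d$ elements [J].

**Lemma 1.** *Let $U$ have giant actions on sets $b_1,\dots,b_r$, each of size at least $7$. Call two of them linked if their kernels are equal.*

*(a) If several normal subgroups of $U$ each act nontrivially on $b_1$, their intersection is giant on $b_1$.*

*(b) If $b_i$ is not linked to $b_1$, its kernel acts nontrivially on $b_1$.*

*(c) If all the sets are linked, they can be identified with $[k]$ so that the actions coincide. The normalizer of the resulting group on $[k]\times[r]$ lies in $S_k\times S_r$.*

*Proof.* Nontrivial normal subgroups of $A_k$ and $S_k$ contain $A_k$. Part (a) follows because $[N_1,N_2]\le N_1\cap N_2$ for normal subgroups and $A_k$ is perfect. Part (b) follows because proper quotients of $A_k$ and $S_k$ have order at most two. For (c), all automorphisms of these groups are induced by $S_k$, and the centralizer of the diagonal $A_k$ is $S_r$. ∎

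### 2.2. Two Hidden Layers

A *colored group* is a group $G\le\mathrm{Sym}(\Omega)$ with a $G$-invariant *capacity* $a:\Omega\to\{1,2,\dots\}$. A coloring assigns to each $\omega$ a number in $\{0,\dots,a(\omega)\}$. Write $s(G)$ for the number of orbits on colorings, and $a(B)=\sum_{\omega\in B}a(\omega)$. For $K\le G$,

$$s(K)\le|G:K|\,s(G).\tag{1}$$

Call $G$ *reduced* if it does not contain $\mathrm{Alt}(F)$ for any set $F$ of five points of capacity one.

Let $M$ be a colored group on $\Delta$, with commutator subgroup $M'$. On $[k]\times\Delta$, which we view as $k$ *cells*, define

$$W(M,k)=\{(\mu_1,\dots,\mu_k)\pi\in M\wr A_k\ :\ \mu_1\cdots\mu_k\in M'\}.$$

This is a *cluster group* if $k\ge5$, $|\Delta|\le k^{0.9}$ and $a(\Delta)\le k^3$. A colored group is *standard* if it is a direct product of cluster groups on disjoint sets and fixes all other points.

**Theorem 3.** *Every reduced colored group $G$ has a standard subgroup of index at most $s(G)^{O(1)}$.*

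The proof is in Appendix A. The theorem yields our substitute for the Hamming weight.

**Lemma 2.** *For every $G\le S_n$ there is a function $h(x)=\sum_i\phi_i(\ell_i(x))$ such that $h(x)=h(x')$ implies $x'\in Gx$. The $\ell_i$ are linear forms with nonnegative integer coefficients, and the $\phi_i$ take nonnegative integer values. The number of terms, the coefficients and the values are at most $s^{O(1)}$.*

*Proof.* The 3-cycles of $G$ inside a twin class $T$ generate $\mathrm{Alt}(T)$. Since $|T|\ne2$, this group is transitive on the subsets of $T$ of each size. Let $\bar G$ be the group induced on the twin classes, with capacities $a(T)=|T|$. The map $x\mapsto z=(\sum_{i\in T}x_i)_T$ identifies the orbits of $G$ on $X$ with those of $\bar G$ on colorings.

The group $\bar G$ is reduced. Indeed, if $g\in G$ induced a 3-cycle of singleton classes, then $g^2$ would be even on every other class. Correcting it by the groups $\mathrm{Alt}(T)$ would give a 3-cycle in $G$ joining these singletons.

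By Theorem 3 and (1), $\bar G$ has a standard subgroup $L$ with $s(L)\le s^{O(1)}$. Consider one factor $W=W(M,k)$, and put $d=|\Delta|$. For a coloring $u$ of $\Delta$, let $\rho(u)$ be the lexicographically first coloring in $Mu$. Choose $\mu_u\in M$ with $\mu_uu=\rho(u)$. Write $M/M'$ as a product of at most $d$ cyclic groups, and let $v(u)$ list the coordinates of $\mu_u$ as least nonnegative residues.

For a coloring $(z_1,\dots,z_k)$ of the cells, record

- the number of occurrences of each value among $\rho(z_1),\dots,\rho(z_k)$;
- the number of pairs $i<j$ with $\rho(z_i)>\rho(z_j)$;
- the integer vector $\sum_iv(z_i)$.

Suppose $z$ and $z'$ have the same record. The first two items give an even permutation $\pi$ with $\rho(z_i)=\rho(z'_{\pi(i)})$. By the third, the elements $\mu_{z'_{\pi(i)}}^{-1}\mu_{z_i}$ have product in $M'$. Hence $z'\in Wz$.

The multiset of cell sums is $W$-invariant, so

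$$s(W)\ge\binom{k+d}{d}\ge k^{d/10}.$$

The number of records is therefore at most $s(W)\cdot k^2\cdot k^dd!\le s(W)^{41}$. Two cells have at most $k^{8d}\le s(W)^{80}$ colorings.

Let $\Phi(x)$ concatenate the records of all factors and the colors of the remaining points. It determines $Gx$, and it takes $R\le s(L)^{41}$ values. Its length and entries are at most $s^{O(1)}$. Each entry is a sum of at most $n^2$ functions, each depending on the coloring of at most two cells or of one point. The mixed-radix encoding of such a coloring is a linear form in $x$ with values at most $s^{O(1)}$.

Choose $\lambda$ with independent uniform entries in $\{1,\dots,R^2\}$. Two distinct values of $\Phi$ have the same inner product with $\lambda$ with probability at most $R^{-2}$. So some $\lambda$ separates all values, and we take $h=\lambda\cdot\Phi$. ∎

To turn this formula into a network, note that for integers $0\le\ell\le H$, with $\phi(-1)=0$,

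$$\phi(\ell)=\sum_{j=0}^H(\phi(j)-\phi(j-1))\,\mathbf 1_{\ell\ge j},\qquad \mathbf 1_{\ell\ge j}=\mathrm{ReLU}(\ell-j+1)-\mathrm{ReLU}(\ell-j).\tag{2}$$

Thus one hidden layer computes $h$ exactly, at cost $s^{O(1)}$.

### 2.3. One Hidden Layer

Expectations in this subsection are over uniform inputs. For a complex function $F$ on a cube and a split of its variables into $(x,y)$, let

$$\|F\|=\sup\{|\mathbb E\,F(x,y)u(x)v(y)|\ :\ \mathbb E|u|^2=\mathbb E|v|^2=1\}.$$

This is a normalized spectral norm, so it is multiplicative under tensor products. Let $\|F\|_*$ be the infimum of $\sum_i\|F_i\|$ over decompositions $F=\sum_iF_i$, where each term may use its own split. For a permutation group $P$, set

$$\mathcal H(P)=\sup\Big\{\ln\frac{\mathbb E|F|}{\|F\|_*}\ :\ F\ne0\text{ is }P\text{-invariant}\Big\}\ge0.$$

For every $G$-invariant partition of the coordinates into parts $b$,

$$\mathcal H(G)\ge\sum_b\mathcal H(G^b).\tag{3}$$

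To see this, choose a $G^b$-invariant function for one part in each orbit of parts, transport it to the other parts, and multiply.

**Lemma 3.** $\mathrm{cost}_1(G)^2=\Omega(e^{\mathcal H(G)})$.

*Proof.* Let $F$ be invariant. Multiplying by $i$ if necessary, assume $\mathbb E|\mathrm{Re}\,F|\ge\mathbb E|F|/2$. Let $N$ represent $\mathrm{sign}(\mathrm{Re}\,F)$ at cost $\kappa$, where $\mathrm{sign}(0)=1$. Then $|\mathbb E\,FN|\ge\mathbb E|F|/2$.

Extend ReLU from $[-\kappa,\kappa]$ to a continuous piecewise linear function of period $4\kappa$. Its Fourier coefficients have absolute sum $O(\kappa)$. So $N$ is a combination of functions $e^{iw\cdot x}$ with coefficients of absolute sum $O(\kappa^2)$. Each of these functions factors across every split. Hence $|\mathbb E\,FN|\le O(\kappa^2)\|F\|_*$. ∎

A *grid group* is a subgroup of $S_k\times S_r$ acting on $[k]\times[r]$, with $k,r\ge2$. Call a group $P$ of degree $d\ge2$ *hard* if $d<k_0$, or $|P|\le2^{d/4}$, or $P$ is a grid group.

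**Lemma 4.** *If $P$ has degree $d\ge2$, then $\mathcal H(P)=\Omega(\ln(d+1))$. If $P$ is hard, then $\mathcal H(P)=\Omega(d)$.*

*Proof.* Take a balanced split, and give $F$ an independent uniform phase on each orbit of inputs. Bounding the largest singular value by the fourth moment gives

$$\|F\|^4\le\mathbb E\,F(x,y)F(x',y')\overline{F(x',y)F(x,y')}.$$

Average over the phases. A term vanishes unless $(x,y)$ is in the same orbit as $(x',y)$ or $(x,y')$. This requires $|x|=|x'|$ or $|y|=|y'|$, so it has probability at most $\min(3/4,O(d^{-1/2}))$. The probability is also at most $2|P|2^{-\lfloor d/2\rfloor}$. This proves everything except the case of large grids.

For a grid, assume $k\ge r$ and let $x_1,\dots,x_k\in\{0,1\}^r$ be the rows. Using $\lfloor r/2\rfloor$ pairs, put

$$g(u)=(-1)^{u_1u_2+u_3u_4+\cdots},\qquad F(x)=\sum_{\sigma\in S_r}\prod_{i=1}^kg(\sigma x_i).$$

The function $F$ is invariant. For a split that separates every pair, $\|g\|=2^{-\lfloor r/2\rfloor/2}$. Thus $\|F\|_*\le r!\,2^{-kr/6}$.

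The union of two matchings is bipartite, so the exponent of $g(\sigma u)g(\sigma'u)$ is a bilinear form over $\mathbb F_2$. The mean of this product is therefore nonnegative, and $\mathbb EF^2\ge r!$. Since $|F|\le r!$, we get $\mathbb E|F|\ge1$. Finally, $\ln r!\le r\ln k$, so $\mathcal H(P)=\Omega(kr)$ for large $k$. ∎

Call a transitive group $T$ *loose* if it has a block $b$ with $|b|\ge k_0$ and $\mathrm{Alt}(b)\le T$. The whole domain counts as a block. The product $S$ of the conjugates of $\mathrm{Alt}(b)$ is then a minimal normal subgroup with trivial centralizer. So every nontrivial normal subgroup of $T$ contains $S$.

**Lemma 5.** *A transitive group $T$ of degree at least two is loose, or has a block $b$ such that $T^b$ is hard.*

*Proof.* Use induction on the degree. The primitive case follows from [M]. Otherwise take a system of $r$ maximal proper blocks, with kernel $K$, and let $B$ be one of them. A block of $T^B$ is a block of $T$ with the same induced group. So we may assume that $T^B$ is loose, with a block $b$ of size $k\ge k_0$ and minimal normal subgroup $S$.

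Suppose $K=1$. If $T$ were giant on the $r$ blocks with $r>k+1$, then $T^B$ would be a quotient of $A_{r-1}$ or $S_{r-1}$ having $A_k$ as a composition factor. This is impossible. Hence

$$|T|\le\max\big(50r^{\sqrt r},(k+1)^r\big)\le2^{kr/4},$$

and $T$ itself is hard.

Suppose $K\ne1$, and take a minimal normal subgroup $U$ of $T$ inside $K$. Then $U^B$ is a nontrivial normal subgroup of $T^B$, so it contains $S$. It is also a direct product of isomorphic simple groups, so $S$ is a direct factor. As $S$ has trivial centralizer, $U^B=S$.

The orbits of $U$ are therefore the translates of $b$, and $U$ is giant on each. Apply Lemma 1. If $b$ is linked to no other orbit, then $\mathrm{Alt}(b)\le T$. Otherwise the union of its linkage class is a block on which $T$ induces a grid group. ∎

**Lemma 6.** $\ln\tau(G)=O(1+\mathcal H(G))$.

*Proof.* Write $\mathcal H=\mathcal H(G)$. On each nontrivial orbit choose a block system from Lemma 5, and call the orbit loose or hard accordingly. Let $Z$ consist of the points of the hard orbits and the blocks of the loose orbits. By (3) and Lemma 4,

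$$|Z|=O(\mathcal H),\qquad\sum_{b\text{ in loose orbits}}\ln(|b|+1)=O(\mathcal H).\tag{4}$$

Treating the fixed points as one part shows that there are at most $1+O(\mathcal H)$ of them. Let $K$ be the kernel of the action on $Z$. We divide the loose orbits into three kinds.

*Orbits on which $K$ is nontrivial.* The group $K$ is supported on these orbits and is giant on each of their blocks. Apply Lemma 1 to $K$. The linkage classes are permuted by $G$. Those with at least two blocks carry grid groups, so by (3) they cover $O(\mathcal H)$ points. Every other block satisfies $\mathrm{Alt}(b)\le G$, and so lies in a twin class.

*Orbits $B$ on which $K$ is trivial and whose kernel $J=G_{(B)}$ is shared with another such orbit.* Let $U/J$ be the unique minimal normal subgroup of $G/J$. In each loose orbit with kernel $J$, the blocks correspond to the simple factors of $U/J$. So each block is linked under $U$ to a block in another orbit. These orbits are thus partitioned invariantly into grids, and together they cover $O(\mathcal H)$ points.

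*The remaining orbits $B_1,\dots,B_r$.* The minimal normal subgroup of $G^{B_i}$ is a chief factor of $G/K$ whose centralizer in $G$ is $G_{(B_i)}$. These centralizers are distinct. By the Jordan–Hölder theorem for chief series, the product of the orders of these factors divides $|G/K|$, which divides $|Z|!$. The exponent of $3$ in $k!/2$ is at least $k/4$ for $k\ge k_0$, and in $|Z|!$ it is at most $|Z|/2$. Hence $\sum_i|B_i|\le2|Z|=O(\mathcal H)$.

All but $1+O(\mathcal H)$ points therefore lie in blocks of loose orbits that are contained in twin classes. Refining a partition can only increase the product defining $\tau$, so (4) completes the proof. ∎

*Proof of Theorem 2.* Every $f\in\mathbb S_G$ is a function of the integer $h$ from Lemma 2. Applying (2) twice gives the network with two hidden layers. Using only the first identity in (2) gives the threshold circuit.

ReLU networks with $r$ neurons, of any depth, have VC dimension $r^{O(1)}$ [GJ]. This gives the lower bounds on $\mathrm{cost}_\infty$ and $\mathrm{cost}_2$.

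The mixed-radix encoding of the twin class sums is a linear form with values below $\tau(G)$, and it determines $Gx$. So (2) gives $\mathrm{cost}_1(G)\le\tau(G)^{O(1)}$. Lemmas 3 and 6 give the matching lower bound. Constant factors can be absorbed into the exponents, since $s$, $\tau$ and all costs are at least two. ∎

## 3. Training and Generalization

In this section, orbits are orbits on $X$.

### 3.1. Specifications

Take $h$ from Lemma 2. For each value $j$ attained by $h$, let $O(j)$ be the orbit containing $h^{-1}(j)$. Let $\Lambda\ge1$ be a scale chosen below.

The first hidden layer contains the neurons in (2) whose linear combination is $h$. It also contains one *memory neuron* for each orbit $O$:

$$u_O(x)=\mathrm{ReLU}(w_O\cdot x+b_O),\qquad\text{initially }w_O=0,\ b_O=1.$$

For each attained $j$ and each $e\in\{\pm1\}$, the second hidden layer contains the two neurons

$$\mathrm{ReLU}\big(h-j+\tfrac e2+\Lambda(u_{O(j)}-1)\big)\qquad\text{and}\qquad\mathrm{ReLU}\big(h-j+\tfrac e2\big),$$

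with output weights $e$ and $-e$ respectively. All other weights, and the output bias, start at zero. The initial output is identically zero.

Set

$$\gamma=\frac1{4(n+1)},\qquad\beta=\frac\gamma2,\qquad\eta=\frac{\gamma}{\Lambda^2}.$$

The loss is $\max\{0,\beta-yN(x)\}$. On an example with $yN(x)<\beta$, SGD adds $\eta y\nabla N(x)$ to the parameters. The derivative of ReLU at zero may be any number in $[0,1]$.

### 3.2. Stability

Call all parameters other than the $w_O,b_O$ *slow*, and define

$$\xi_O(x)=\Lambda(w_O\cdot x+b_O-1).$$

A state of the network is *$\theta$-good* if every slow parameter is within $\theta$ of its initial value, and $|\xi_O(x)|\le1/3$ for all $O$ and $x$.

**Lemma 7.** *There is $1\le P\le s^{O(1)}$, independent of $\Lambda$, such that the following hold for all $x$ in every $\theta$-good state with $P\theta\le1/10$.*

*(i) $|N(x)-\xi_{Gx}(x)|\le P\theta$.*

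*(ii) The gradient of $N(x)$ with respect to $(w_O,b_O)$ is $\Lambda(\mathbf 1_{x\in O}+\zeta_{O,x})\,(x,1)$, where $|\zeta_{O,x}|\le P\theta$.*

*(iii) The derivative of $N(x)$ with respect to each slow parameter has absolute value at most $P$.*

*Proof.* The memory neurons are active, with values in $[2/3,4/3]$. The scale $\Lambda$ enters the second layer's inputs only through the bounded quantities $\xi_O$. So these inputs differ by at most $s^{O(1)}\theta$ from their ideal values,

$$h(x)-j+\tfrac e2+\xi_{O(j)}(x)\qquad\text{and}\qquad h(x)-j+\tfrac e2.$$

Both ideal values have absolute value at least $1/6$. For large enough $P$, both neurons therefore fire exactly when $h(x)-j+e/2>0$.

A firing pair contributes $e\,\xi_{O(j)}(x)$ to the output, up to an error of $s^{O(1)}\theta$. It contributes $e\Lambda\mathbf 1_{O=O(j)}$ to $\partial N/\partial u_O$, up to an error of $s^{O(1)}\Lambda\theta$. Parts (i) and (ii) now follow from

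$$\sum_{e=\pm1}e\,\mathbf 1_{h(x)-j+e/2>0}=\mathbf 1_{h(x)=j}.$$

For (iii), all neuron values are at most $s^{O(1)}$. The chain rule for a slow parameter never multiplies by a weight leaving a memory neuron, and all other edge weights are at most $s^{O(1)}$. ∎

### 3.3. Main Result

*Proof of Theorem 1.* Take $\Lambda=3sP$ and $\theta=s\eta P$, so that $P\theta\le\gamma/(8s)$. The initial cost and $1/\eta$ are at most $s^{O(1)}$.

We prove the following by induction on the number $t$ of updates. The examples $x_1,\dots,x_t$ that caused them lie in distinct orbits, each slow parameter has moved by at most $t\eta P$, and

$$|\xi_O(x)-\xi_O^*(x)|\le tP\theta,\qquad\text{where}\quad\xi_O^*(x)=\gamma\sum_{i\le t:\ x_i\in O}f(x_i)(1+x_i\cdot x).$$

These statements hold for $t=0$. When they hold, $t\le s$ and $|\xi_O^*|\le1/4$, so the state is $\theta$-good. Lemma 7(i) then gives

$$|N(x)-\xi^*_{Gx}(x)|\le\gamma/4.$$

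If $Gx$ contains some $x_i$, then $f(x)N(x)\ge3\gamma/4>\beta$, because $x_i\cdot x\ge0$. Otherwise $|N(x)|\le\gamma/4<\beta$. So the next update occurs exactly when an example $x_{t+1}$ from a new orbit arrives.

By Lemma 7, this update moves each slow parameter by at most $\eta P$. It changes $\xi_O(x)$ by

$$\gamma f(x_{t+1})\,(\mathbf 1_{x_{t+1}\in O}+\zeta_{O,x_{t+1}})\,(1+x_{t+1}\cdot x).$$

Since $\gamma(n+1)\le1$, the induction is complete.

Thus there are at most $s$ updates, and the network is correct on every orbit it has seen. If its true error exceeds $\epsilon$, the sample missed a union of orbits of probability more than $\epsilon$. This happens with probability at most $2^se^{-\epsilon m}\le\delta$. ∎

**Remark.** The function $h$ need not be $G$-invariant. It may split an orbit into many level sets. These sets share one memory neuron, which is why the sample size depends on $s$ and not on the range of $h$.

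## 4. Conclusion

Every permutation symmetry can be placed in the initialization of a network with two hidden layers. SGD then learns the whole invariant class with optimal sample complexity, and the size is optimal up to a polynomial. With one hidden layer, the cost is determined by the twin classes alone.

Three questions remain. Our exponents are large, and the best ones are unknown. We have not bounded the time needed to compute the initialization from generators of $G$. Finally, the lower bound for one hidden layer counts the magnitudes of the weights, and we do not know whether it holds for the number of neurons alone.

## Appendix A. The Structure Theorem

Choose the constants in this order: $k_0$ large, then $D$ large, then $k_1$ large, and then $0<c_0\le0.1$ small. Write $\ln^+=\max(0,\ln)$, and define

$$\psi(B)=\tfrac12\ln(1+a(B))+\tfrac34\ln^+(|B|/D),\qquad\Psi(G)=\sum_{B\text{ an orbit of }G}\psi(B).$$

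We show that every reduced $G$ has a standard subgroup $L$ with

$$\ln s(G)\ge\Psi(G)+c_0\ln|G:L|.\tag{5}$$

This implies Theorem 3.

The function $\psi$ is subadditive on disjoint sets. Indeed, $(1+a)(1+a')/(1+a+a')$ increases in both variables, so it suffices to consider capacity one. There $\psi$ is a function of $m=|B|$, and differentiation shows that $\psi(m)/m$ is nonincreasing when $D\ge13$. We also have

$$\psi(B)\ge\tfrac54\ln|B|-\tfrac34\ln D.\tag{6}$$

### A.1. Stable Groups

Call $G$ *stable* if $\Psi(K)\le\Psi(G)+1.1\ln|G:K|$ for all $K\le G$. Assume in this subsection that $G$ is stable.

On each nontrivial orbit $B$, choose a system of $k=k_B\ge2$ maximal proper blocks. Let $K_B$ be the kernel of the primitive action on them, and let $b$ be one block. Passing to $K_B$ increases the contribution of $B$ to $\Psi$ by at least

$$k\psi(b)-\psi(B)\ge(k-1)\psi(b)-\tfrac54\ln k,\tag{7}$$

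and decreases no other contribution.

Since $\psi(b)\ge\frac12\ln2$, stability and [M] imply that the action is giant when $k\ge k_0$. When $k<k_0$, stability and (7) bound $|B|$ in terms of $k_0$ alone. Call these orbits, and the fixed points, *small*. We may assume that they have at most $D$ points.

Group the other orbits according to $K_B$, and call each resulting union a *strip*. By Lemma 1(c), a strip $C$ splits into $k$ cells, on which $G$ acts as a giant. Each cell consists of one block from each orbit in the strip, say $b_1,\dots,b_r$.

Sum (7) over these orbits and use $\ln k!\le(k-1)\ln k$. For large $k_0$, stability gives

$$\sum_{i=1}^r\psi(b_i)\le\tfrac{10}9\ln k.$$

Let $d$ be the size of a cell, and put $Q=\prod_i(1+a(b_i))$. By subadditivity and (6),

$$d+1\le Q\le k^3,\qquad d\le D^{3/5}k^{8/9}.\tag{8}$$

Put $E_C=\ln\binom{k+Q-1}{k}$. A coloring gives each cell a vector of block sums, and the multiset of these vectors is invariant. Therefore

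$$\ln s(G)\ge\sum_CE_C+\sum_{B\text{ small}}\ln(1+a(B)).\tag{9}$$

A strip is *plain* if $Q=2$, that is, if its cells are single points of capacity one. The contribution $\Psi_C$ of any other strip satisfies

$$\Psi_C\le\tfrac54(r\ln k+\ln Q)\le0.9E_C.\tag{10}$$

To check the last inequality for large $k_0$, use $r\le\log_2Q$ and consider three cases.

- If $3\le Q\le100$, then $E_C\ge(Q-1)\ln k-O(1)$ and $Q-1\ge3r/2$.
- If $100<Q\le\sqrt k$, then $E_C\ge\frac12(Q-1)\ln k$.
- If $Q>\sqrt k$, then $E_C=\Omega(\sqrt k)$, while the middle expression is $O(\ln^2k)$.

**Lemma 8.** *If $G$ is stable and reduced, then $\Psi(G)\le0.95\ln s(G)$.*

*Proof.* Let $\mathcal P$ be the set of plain strips with more than $D$ points. Small orbits and plain strips contribute to $\Psi$ half of their terms in (9), plus at most $\ln|P|$ for each $P\in\mathcal P$. By (10), it suffices to prove

$$\sum_{P\in\mathcal P}\ln|P|\le0.05\sum_CE_C.$$

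Let $U$ be the normal subgroup that fixes all small orbits pointwise and preserves every cell of every strip outside $\mathcal P$. Fix $P\in\mathcal P$. The kernel on a small orbit has index at most $D!<|P|!/2$, so it acts nontrivially on $P$. By Lemma 1, $U$ is giant on $P$, and it remains so after fixing all other members of $\mathcal P$ pointwise.

There must be a cell $\Delta$, in a strip $C\notin\mathcal P$, such that $U_{(\Delta)}$ is trivial on $P$. Otherwise Lemma 1(a), applied in $U$, would give $\mathrm{Alt}(P)\le G$. By conjugation, every cell of $C$ has this property. Assign $P$ to $C$.

Suppose $P_1,\dots,P_t$ are assigned to $C$. Then $U^\Delta$ has a quotient containing $\prod_i\mathrm{Alt}(P_i)$. As $|P_i|!/2\ge|P_i|^{D/2}$, we get

$$\sum_i\ln|P_i|\le\frac2D\,d\ln d.$$

On the other hand, (8) and concavity of the logarithm give

$$E_C\ge d\ln(1+k/d)\ge d\ln\big(1+D^{-27/40}d^{1/8}\big)\ge\tfrac18D^{-27/40}\,d\ln d.$$

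The total assigned to $C$ is thus at most $16D^{-13/40}E_C\le0.05E_C$. ∎

**Lemma 9.** *Let $G$ be stable, and let $C$ be a strip with the largest number $k$ of cells. If $k>k_1$, then $G$ contains a cluster group $W=W(M,k)$ on $C$, fixing all other points, with $|G^C:W|\le2\cdot d!$.*

*Proof.* By (8), all small orbits and all cells of all strips have at most $k^{0.9}$ points. Choose a prime $p$ with $k^{0.9}<p\le k/2$.

By Lemma 1, some $g\in G$ induces a $p$-cycle on the cells of $C$ and preserves all cells of the other strips. Replacing $g$ by a power, assume its order is a power of $p$. Such an element is trivial on every invariant set of fewer than $p$ points. So $g$ is supported on $p$ cells, and $g^p=1$.

Take a conjugate $g'$ whose support shares exactly one cell with that of $g$. Identify the $2p-1$ cells with the shared cell using powers of $g$ and $g'$. Both elements then move cells *rigidly*, preserving positions within them. Their commutator $t$ has order three and is supported on three cells, which it permutes cyclically, say $\Delta_1\to\Delta_2\to\Delta_3$.

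For $i\ge4$, choose a conjugate $g_i$ of $t$ that sends $\Delta_3$ to $\Delta_i$ and fixes $\Delta_1\cup\Delta_2$ pointwise. Put $t_i=g_itg_i^{-1}$ and $t_3=t$. All the $t_i$ agree on $\Delta=\Delta_1$. Now identify $\Delta$ with $\Delta_2$ by $t$, and with $\Delta_i$ by $t_i^2$. Then $t_i$ is the rigid cycle $(1\,2\,i)$. Hence $G$ contains a rigid $A_k$ supported on $C$.

Let $H\le\mathrm{Sym}(\Delta)^k$ consist of the elements of $G$ that are supported on $C$ and preserve each cell. Define

$$M=\{\mu:(\mu,\mu^{-1},1,\dots,1)\in H\}.$$

Conjugation by $A_k$ shows that the choice of the two positions does not matter. Taking a commutator with $(1\,4\,5)$ shows that

$$(\mu_1,\mu_2,\mu_3,1,\dots,1)\in H\quad\Longrightarrow\quad\mu_1\in M.\tag{11}$$

For $\mu,\nu\in M$, consider $(\mu,\mu^{-1},1,\dots)$ and $(\nu,1,\nu^{-1},1,\dots)$. Their product and (11) show that $M$ is a group. Their commutator is $([\mu,\nu],1,\dots,1)$. Elements of these forms, together with $A_k$, generate $W(M,k)$. So $W(M,k)\le G$, and it is a cluster group by (8).

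Finally, suppose an element of $G$ preserves each cell of $C$ and induces $(\nu_1,\dots,\nu_k)$. Its commutators with rigid 3-cycles lie in $H$ and are supported on three cells. By (11), $\nu_i\nu_j^{-1}\in M$ for all $i,j$. Thus $|G^C|\le k!\,d!\,|M|^{k-1}$, whereas $|W|\ge\frac12k!\,|M|^{k-1}$. ∎

### A.2. Proof of Theorem 3

We prove (5) by induction on $|\Omega|$ and then on $|G|$. The empty domain is trivial, and subgroups of reduced groups are reduced.

*Case 1: $G$ is not stable.* Take $K<G$ with $\Psi(K)>\Psi(G)+1.1\ln|G:K|$. Let $L\le K$ be given by induction. By (1),

$$\ln s(G)\ge\Psi(K)+c_0\ln|K:L|-\ln|G:K|\ge\Psi(G)+c_0\ln|G:L|.$$

*Case 2: $G$ is stable and no strip has more than $k_1$ cells.* By (8), all orbits have bounded size. There are at most $\log_2s(G)$ orbits, so $\ln|G|=O(\ln s(G))$. Lemma 8 gives (5) with $L=1$, provided $c_0$ is small enough.

*Case 3: $G$ is stable and some strip has more than $k_1$ cells.* Take $C$ and $W=W(M,k)$ from Lemma 9, and put $I=|G^C:W|\le2\cdot d!$. Since $G$ is reduced, $C$ is not plain. So (10) gives

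$$\Psi_C\le0.9E_C\le0.9\ln s(W).$$

The group $M$ is reduced too, because $A_5$ is perfect and $W$ contains $M'$ acting on a single cell. Induction, subadditivity and (6) give

$$s(M)\ge e^{\Psi(M)}\ge D^{-3/4}d^{5/4}.$$

The multiset of $M$-orbits of the cell colorings is $W$-invariant, so $s(W)\ge\binom{k+s(M)-1}{k}$. If $s(M)>300d$, then for large $k_1$,

$$\ln s(W)\ge300d\ln\frac{k}{300d}\ge20d\ln k.$$

Otherwise $d$ is bounded in terms of $D$, while $s(W)>k>k_1$. In both cases $11\ln I\le\ln s(W)$. Therefore

$$\ln s(W)\ge\Psi_C+1.1\ln I.$$

Let $G_1=G_{(C)}$, acting on $\Omega\setminus C$, and let $L_1\le G_1$ be given by induction. The subgroup $W\times G_1$ has index $I$ in $G$, and $\Psi(G_1)\ge\Psi(G)-\Psi_C$ by subadditivity. Hence

$$\begin{aligned}\ln s(G)&\ge\ln s(W)+\ln s(G_1)-\ln I\\&\ge\Psi(G)+0.1\ln I+c_0\ln|G_1:L_1|\\&\ge\Psi(G)+c_0\ln|G:W\times L_1|.\end{aligned}$$

The group $W\times L_1$ is standard, which proves (5). ∎
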